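\documentclass[10pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\HH}{\mathcal H}
\newcommand{\V}{\mathcal V}
\newcommand{\I}{\mathcal I}
\newcommand{\Cas}{\mathcal C}
\newcommand{\h}{\mathfrak h}
\newcommand{\CM}{\mathrm{CM}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Singularity of laws for conformally invariant noises]{Gaussian components and singularity of laws for conformally invariant noises}
\author{Claude}
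\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the admissible shifts of every square-integrable noise with long-range dependence whose law is invariant under M\"obius transformations, in any dimension. Such a noise is the sum of a fractional Gaussian noise, possibly of random intensity, and of a rigid part that can be separated exactly from any Cameron--Martin drift. Consequently, an ergodic noise either contains an independent Gaussian summand, in which case its admissible shifts are exactly those of the summand, or its law is singular to all its translates on every open set. In the second case, and in dimension one, the drift of an SDE driven by the noise has a strongly consistent estimator on a fixed time horizon. We show that the second case occurs for Hermite processes of every order $q\ge2$ and for the critical planar Ising magnetization field. The dichotomy fails if only self-similarity and stationarity of increments are assumed.
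\end{abstract}

\maketitle

\section{Introduction}

Self-similar noises with long-range dependence arise as scaling limits both in time series analysis and in statistical mechanics. The Gaussian representative is the fractional Brownian motion (FBM) with Hurst parameter $H\in(1/2,1)$. It obeys a Girsanov theorem \cite{DU}, and so the drift of an equation driven by an FBM cannot be identified on a bounded time interval.

The best known non-Gaussian representatives are the Hermite processes; see \cite{Dob,Tud}. \v Coupek, K\v r\'i\v z, and Maslowski \cite{CKM} discovered that the Hermite process of order two, the Rosenblatt process, behaves in the opposite way: different drifts give mutually singular laws on $C([0,1])$. Their proof rests on the fact that the renormalized 2-variation of this process converges to the process itself \cite{TV}. For higher orders the limit is a different process \cite{CTV}, and they leave the question open. The later work \cite{CK} on general Hermite processes concerns, as far as we know, the parameters of the noise. In field theory, Hairer \cite{Hai} showed that the $\Phi^4_3$ measure is singular to its smooth translates, again by means of an explicit polynomial statistic.

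These arguments treat one noise at a time, and they do not say which property of a noise decides between equivalence and singularity. In this paper, we answer this question for all noises that share one symmetry of the FBM and of the Rosenblatt process. In dimension one, we consider a process $\{Z_t\}_{t\in\R}$ such that
\begin{itemize}
\item $Z$ has finite variance and stationary increments,
\item $Z$ is self-similar with index $H\in(1/2,1)$,
\item $\int g(t)\,dZ_t$ and $\int|t|^{-2H}g(-1/t)\,dZ_t$ have the same law for every test function $g$.
\end{itemize}
The analogous assumption on $\R^d$ is invariance under the M\"obius group. No chaos expansion, Markov property, or moment beyond the second is assumed. Our main result is the decomposition
\[
Z=R+\sigma B.
\]
Here $B$ is an FBM (a fractional Gaussian field if $d>1$) independent of $(R,\sigma)$, and the pair $(R,\sigma)$ can be read off exactly from a trajectory to which an unknown Cameron--Martin drift has been added. Thus a Girsanov-type theorem can hold only because of a Gaussian component. Conformal invariance is known to force Gaussianity when it is combined with a domain Markov property \cite{BPR}. Here, for an ergodic noise, a single admissible shift forces a Gaussian summand.

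Section 2 contains the definitions. In Section 3, we prove that the conditional expectation of one conformally invariant noise given another is local. This is the main step, and it takes the place of the analysis of 2-variations. In Section 4, we apply it to the noise $Z$ observed with an independent Gaussian error. We obtain the decomposition (Theorem \ref{thm:dec}), the Lebesgue decomposition of every translate (Theorem \ref{thm:CM}), and a strongly consistent drift estimator (Theorem \ref{thm:est}). The estimator requires the law of the noise to be known, and we do not obtain its speed of convergence. In Section 5, we settle the question from \cite{CKM} for all Hermite processes, treat the Ising field, and show that the third assumption above cannot be dropped.

\section{Preliminaries}

Let $d\ge1$, $0<\Delta<d/2$, and $s:=d/2-\Delta$. Write $\D(O):=C_c^\infty(O)$ for open $O\subset\R^d$ and $\D:=\D(\R^d)$. Let $\h=\h_\Delta$ be the completion of $\D$ with respect to
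\[
\ip fg:=\int f\,Kg\,dx,\qquad Kg:=|\cdot|^{-2\Delta}*g,
\]
and let $\h(O)$ be the closure of $\D(O)$. Then $\h$ is the homogeneous Sobolev space $\dot H^{-s}$ and $K$ maps it isomorphically onto $\dot H^s$. By the Hardy--Littlewood--Sobolev inequality,
\begin{equation}\label{HLS}
\|f\|_\h\le C\|f\|_{L^p},\qquad p:=d/(d-\Delta).
\end{equation}
Let $G$ be the group of orientation-preserving M\"obius transformations of $\R^d\cup\{\infty\}$. For $h\in G$, we call $h^{-1}(\infty)$ the pole of $h$ and denote the local scale factor by $|h'|$. Since $|hx-hy|^2=|h'(x)||h'(y)||x-y|^2$, the formula
\[
\pi(h)f:=|(h^{-1})'|^{d-\Delta}\,f\circ h^{-1}
\]
defines an isometric action $\pi=\pi_\Delta$ of $G$ on $\h$.

\begin{Definition}
A \emph{conformal noise} of dimension $\Delta$ is a bounded linear map $Z:\h\to L^2(\Omega;\R)$ such that $Z\circ\pi(h)$ has the law of $Z$ for every $h\in G$. Several noises, possibly of different dimensions, are \emph{jointly conformal} if their joint law is invariant in this sense.
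\end{Definition}

See \cite{Abd} for background. The isonormal Gaussian process on $\h$ is a conformal noise, and we call it the \emph{Gaussian noise}. For $d=1$ and $H=1-\Delta$, conformal noises are the Wiener integrals with respect to the processes described in the introduction, because $G$ is generated by the increasing affine maps and $t\mapsto-1/t$. We then write $Z_t$ for the continuous version of $Z(\mathbf 1_{[0,t]})$.

A conformal noise has a version with values in $\D'(\R^d)$, which we equip with the cylindrical $\sigma$-algebra. The Cameron--Martin space of the Gaussian noise restricted to $O$ is
\[
\CM(O):=\{(Kk)|_O: k\in\h\}.
\]
It consists of the distributions on $O$ that are bounded in the norm of $\h$. Each $u\in\CM(O)$ equals $(Kk_u)|_O$ for a unique $k_u\in\h(O)$. For $d=1$, the space $\CM((0,1))$ contains the Sobolev space $W^{H-1/2,2}(0,1)$.

Let $Y$ be a conformal noise of dimension $\Delta'$. Denote by $\F^Y(O)$ the completed $\sigma$-algebra generated by $Y(f)$, $f\in\D(O)$, and set $\F^Y:=\F^Y(\R^d)$. By \eqref{HLS}, removing a point from $O$ does not change $\F^Y(O)$. Let $\HH(O)$ and $\HH$ be the corresponding complex $L^2$ spaces. The formula
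\[
U(h)F\big(Y(f_1),\dots,Y(f_n)\big):=F\big(Y(\pi_{\Delta'}(h)f_1),\dots,Y(\pi_{\Delta'}(h)f_n)\big)
\]
defines a strongly continuous unitary representation of $G$ on $\HH$, and $U(h)\HH(O)=\HH(hO)$. We call $Y$ \emph{ergodic} if only constants are $U$-invariant. Note that
\begin{equation}\label{invloc}
\text{every $U$-invariant $c\in\HH$ belongs to $\HH(O)$ for every open $O\neq\emptyset$.}
\end{equation}
Indeed, the distance from $c$ to $\HH(O)$ is the same for all balls $O$, and it tends to zero as $O\uparrow\R^d$.

Denote by $P_j$, $D$, $J_{jk}$, and $S_\eta$ ($\eta\in\R^d$) the generators, in a given representation, of the flows of the vector fields
\[
e_j,\qquad x,\qquad x_je_k-x_ke_j,\qquad V_\eta(x):=|x|^2\eta-2(\eta\cdot x)x,
\]
respectively, and put $S_j:=S_{e_j}$. The Casimir element of $G$ is
\begin{equation}\label{casimir}
\Cas=D^2-dD+\sum_jP_jS_j+\Cas_0,\qquad \Cas_0:=-\sum_{j<k}J_{jk}^2\ge0.
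\end{equation}
We use three standard facts; see \cite{DMPPT,Kna} for the first two and \cite{NS} for the third.
\begin{enumerate}
\item[(R1)] The complexification of $\pi$ is irreducible (it belongs to the complementary series), and $\Cas$ acts on it as the scalar $\Delta(\Delta-d)$.
\item[(R2)] The smooth vectors of $\pi$ are the functions $u$ for which $(1+|x|^2)^{d-\Delta}u(x)$ extends smoothly to the sphere $\R^d\cup\{\infty\}$. In particular, they are integrable.
\item[(R3)] In every unitary representation of $G$, the operator $\Cas$ is essentially self-adjoint on the smooth vectors, and its spectral projections commute with the representation.
\end{enumerate}

\section{Locality of conditional expectations}

The aim of this section is the following result.

\begin{Theorem}\label{thm:loc}
Let $Z$ and $Y$ be jointly conformal noises of dimensions $\Delta,\Delta'\in(0,d/2)$. Then for every open $O$ and every $g\in\D(O)$,
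\[
\E[Z(g)\mid\F^Y]=\E[Z(g)\mid\F^Y(O)].
\]
\end{Theorem}

In this section, all spaces are complexified. An \emph{intertwiner} is a bounded operator $M:\h\to\HH$ such that $U(h)M=M\pi(h)$ for all $h\in G$. It is \emph{local} if $M\D(O)\subset\HH(O)$ for every open $O$. By joint invariance, $g\mapsto\E[Z(g)\mid\F^Y]$ is an intertwiner. We will show that all intertwiners are local.

We first construct local intertwiners by averaging small copies of a local observable. Let $\V$ be the space of smooth vectors $v$ of $U$ that belong to $\HH(O)$ for some bounded $O$ and whose images under the rotations $SO(d)$ span a finite-dimensional space. The generators preserve $\V$, and each element of $\V$ is a finite sum of eigenvectors of $\Cas_0$ that lie in $\V$. Let $n_x$ be the translation by $x$ and $a_t$ the dilation by $e^{-t}$. Define
\[
T_{g,v}(t):=\int g(x)\,U(n_xa_t)v\,dx,\qquad g\in\D,\ v\in\V,\ t\ge0.
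\]
If $v$ is a smoothed squared increment, this is a weighted 2-variation with mesh $e^{-t}$. The function $T_{g,v}$ is bounded and smooth, and
\[
T_{g,Dv}=-T_{g,v}',\qquad T_{g,P_jv}=-e^{-t}T_{\partial_jg,v},\qquad T_{g,\Cas v}=\Cas T_{g,v}.
\]
Hence, if $\Cas_0v=mv$, formula \eqref{casimir} gives
\begin{equation}\label{ode}
T_{g,v}''+d\,T_{g,v}'+(m-\Cas)T_{g,v}=e^{-t}\sum_jT_{\partial_jg,S_jv}.
\end{equation}
Improving decay estimates step by step through such an equation is Harish-Chandra's method for matrix coefficients; see \cite{Kna}. We know nothing about the spectrum of $\Cas$ on $\HH$, so we need it in the following form.

\begin{Lemma}\label{lem:ode}
Let $A$ be a self-adjoint operator, $0<\beta<d/2$, and $J:=[0,\beta(d-\beta))$. Let $y$ be a bounded $C^2$ solution to $y''+dy'+Ay=r$ on $[0,\infty)$, where $r$ is continuous and $\int_0^\infty e^{\beta t}\|r(t)\|\,dt<\infty$. Then there is $\alpha$ in the range of $\mathbf 1_J(A)$ such that
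\[
y(t)=e^{-t\delta(A)}\alpha+\mathcal O(e^{-\beta t}),\qquad \delta(\zeta):=d/2-\sqrt{d^2/4-\zeta}.
\]
\end{Lemma}

\begin{proof}
Put $\delta_\pm:=d/2\pm\sqrt{d^2/4-\zeta}$ and $W_t:=\int_0^te^{-(t-\tau)\delta_--\tau\delta_+}d\tau$, and evaluate these functions of $\zeta$ at $A$. On every spectral subspace on which $A$ is bounded,
\[
y(t)=\tfrac12(e^{-t\delta_-}+e^{-t\delta_+})y(0)+W_t\big(y'(0)+\tfrac d2y(0)\big)+\int_0^tW_{t-\tau}r(\tau)\,d\tau.
\]
The bounds below are uniform in $\zeta$, so they extend to the whole space.

If $\zeta\ge\beta(d-\beta)$, then $\operatorname{Re}\delta_-\ge\beta$ and $\operatorname{Re}\delta_+\ge d/2$. Thus $|W_t|\le e^{-\beta t}/(d/2-\beta)$, and this part of $y$ is $\mathcal O(e^{-\beta t})$.

If $\zeta<\beta(d-\beta)$, then $\delta_-<\beta<\delta_+$ and $W_t=(e^{-t\delta_-}-e^{-t\delta_+})/(\delta_+-\delta_-)$, where the denominator exceeds $d-2\beta$. The terms with the exponent $\delta_+$ are $\mathcal O(e^{-\beta t})$. In the remaining integral, write $\int_0^t=\int_0^\infty-\int_t^\infty$. The second piece is $\mathcal O(e^{-\beta t})$, so this part of $y$ equals $e^{-t\delta_-}\alpha+\mathcal O(e^{-\beta t})$ for some $\alpha$. Finally, $\delta_-<0$ for $\zeta<0$, and boundedness of $y$ gives $\mathbf 1_{(-\infty,0)}(A)\alpha=0$.
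\end{proof}

Let $\Pi$ be the orthogonal projection of $\HH$ onto the kernel of $\Cas-\Delta(\Delta-d)$.

\begin{Lemma}\label{lem:limit}
For $v\in\V$ and $g\in\D(O)$, the limit
\[
L_vg:=\lim_{t\to\infty}e^{\Delta t}\,\Pi T_{g,v}(t)
\]
exists and belongs to $\HH(O)$. Moreover, $L_{Dv}=\Delta L_v$.
\end{Lemma}

\begin{proof}
\emph{Existence.} Suppose that $\Pi T_{g,v}=\mathcal O(e^{-at})$ for all $g$ and $v$, which is true for $a=0$. Let $\Cas_0v=mv$ and $0<\beta<\min(a+1,d/2)$. Apply $\Pi$ to \eqref{ode} and use Lemma \ref{lem:ode} with the scalar $A=m+\Delta(d-\Delta)$. As $m\ge0$, we obtain
\[
\Pi T_{g,v}(t)=e^{-\delta t}\alpha+\mathcal O(e^{-\beta t})\quad\text{with some }\delta\ge\Delta.
\]
So $a$ can be replaced by $\min(\beta,\Delta)$. After finitely many steps we can take $\beta>\Delta$, and the limit exists. The function $e^{\Delta t}\Pi T_{g,v}(t)$ converges, and its derivative converges to $\Delta L_vg-L_{Dv}g$. The latter limit must therefore vanish.

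\emph{Locality.} Fix $w\perp\HH(O)$. Let $Q$ be the orthogonal projection onto the closure of $\{\chi(\Cas)w:\chi\text{ bounded Borel}\}$. It commutes with $\Cas$. We claim that
\begin{equation}\label{decay}
QT_{g,v}(t)=\mathcal O(e^{-at})\qquad\text{for all }g\in\D(O),\ v\in\V,
\end{equation}
whenever $a<d/2$. This is true for $a=0$. Assume it for some $a$, and let $\Cas_0v=mv$ and $0<\beta<\min(a+1,d/2)$. Lemma \ref{lem:ode}, used on the range of $Q$ with $A=m-\Cas$, gives
\[
QT_{g,v}(t)=e^{-t\delta(A)}\alpha+\mathcal O(e^{-\beta t}).
\]
For large $t$, we have $T_{g,v}(t)\in\HH(O)$ and thus $\ip{QT_{g,v}(t)}w=0$. It follows that
\[
\int_{[0,\beta)}e^{-t\delta}\,\nu(d\delta)=\mathcal O(e^{-\beta t}),
\]
where $\nu$ is the image under $\delta(\cdot)$ of the complex measure $E\mapsto\ip{\mathbf 1_E(A)\alpha}w$ on $J$. Multiply by $e^{zt}$ and integrate over $t\ge0$. We see that the Cauchy transform $\int(\delta-z)^{-1}\nu(d\delta)$ extends holomorphically from $\operatorname{Re}z<0$ to $\operatorname{Re}z<\beta$. By the Stieltjes inversion formula, $\nu=0$. Since $\delta(\cdot)$ is injective on $J$, the vector $\alpha$ is orthogonal to all $\chi(\Cas)w$. It lies in the range of $Q$, so $\alpha=0$. This proves \eqref{decay} with $\beta$ in place of $a$, and the claim follows by iteration.

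Now take $a\in(\Delta,d/2)$. Since $Q\Pi w=\Pi w$, we obtain
\[
\ip{L_vg}w=\lim_{t\to\infty}e^{\Delta t}\ip{QT_{g,v}(t)}{\Pi w}=0.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:int}
If $v\in\V$ is invariant under $SO(d)$, then $L_v$ extends to a local intertwiner.
\end{Lemma}

\begin{proof}
The map $L_v$ is continuous on $\D$ by the Banach--Steinhaus theorem. A change of variables in $T_{g,v}$ shows that
\begin{equation}\label{cov}
U(h)L_vg=L_v\pi(h)g
\end{equation}
for every similarity $h\in G$. By the Bochner--Schwartz theorem, $\|L_vg\|^2=\int|\hat g|^2d\mu$ for a tempered measure $\mu$, which is $SO(d)$-invariant and homogeneous of degree $2\Delta$. Thus $\mu\le C|\xi|^{2\Delta-d}d\xi$, and $L_v$ extends boundedly to $\h$. It remains to prove \eqref{cov} for all $h\in G$.

The pull-back of $V_\eta$ under the map $y\mapsto x+e^{-t}y$ is
\[
e^tV_\eta(x)-2(\eta\cdot x)y+2\big[(x\cdot y)\eta-(\eta\cdot y)x\big]+e^{-t}V_\eta(y).
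\]
The bracket is an infinitesimal rotation, which annihilates $v$. Therefore
\[
S_\eta T_{g,v}=-T_{\operatorname{div}(gV_\eta),v}-2T_{(\eta\cdot x)g,Dv}+e^{-t}T_{g,S_\eta v}.
\]
Apply $e^{\Delta t}\Pi$ and let $t\to\infty$. The generator $S_\eta$ is closed and commutes with $\Pi$, so Lemma \ref{lem:limit} yields
\[
S_\eta L_vg=L_v\big(-\operatorname{div}(gV_\eta)-2\Delta(\eta\cdot x)g\big)=L_v\frac{d}{dr}\Big|_{r=0}\pi(h_r)g,
\]
where $h_r$ is the flow of $V_\eta$. The pole of $h_r$ has norm $1/(r|\eta|)$. Hence, if $g$ is supported in $\{|x|<1/|\eta|\}$, then $\pi(h_r)g\in\D$ for $r\in[0,1]$, and $U(h_r)^{-1}L_v\pi(h_r)g$ has zero derivative in $r$. This proves \eqref{cov} for $h_1$ and such $g$.

If $x_0\in\R^d$ is not the pole of $h\in G$, then $h$ is the composition of $n_{-x_0}$, of $h_1$ for some $\eta$, and of a similarity. So \eqref{cov} holds for $g$ supported near $x_0$. By a partition of unity, it holds for all $g\in\D$ that vanish near the pole. These are dense in $\h$ by \eqref{HLS}.
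\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loc}]
By (R1) and Schur's lemma, $M^*M'$ is a scalar for any two intertwiners $M,M'$. This inner product makes the intertwiners a Hilbert space with the operator norm, and the local ones form a closed subspace. Let $M$ be orthogonal to this subspace. We have to show that $M=0$.

\emph{Step 1.} Let $v\in\V$ be rotation invariant. Then $u:=M^*v$ is a smooth vector of $\pi$, and it is integrable by (R2). By (R1), $\Pi M=M$. Hence, by Lemma \ref{lem:int} and \eqref{HLS},
\[
0=M^*L_vg=\lim_{t\to\infty}g*\big(e^{td}u(e^t\,\cdot)\big)=\Big(\int u\,dx\Big)g.
\]
Averaging $v$ over rotations does not change $\int M^*v\,dx$. So this integral vanishes for every smooth vector $v\in\HH(O)$ with $O$ bounded.

\emph{Step 2.} Let $O$ be any open set, $v\in\HH(O)$ a smooth vector, $u=M^*v$, and $y\in\R^d\setminus\overline O$. Choose $h\in G$ with pole $y$. Then $hO$ is bounded and $|h'(x)|=c_h|x-y|^{-2}$. Step 1, applied to $U(h)v$, gives
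\[
0=\int\pi(h)u\,dx=\int|h'|^\Delta u\,dx=c_h^\Delta\,(Ku)(y).
\]
Thus $\ip{Mg}v=\int g\,\overline{Ku}\,dx=0$ if $\supp g$ does not meet $\overline O$. Every $v\in\HH(O)$ is a limit of smooth vectors $\int\psi(h)U(h)v\,dh$, where $\psi\in C_c^\infty(G)$ is supported near the identity. These are localized in an arbitrarily small spherical neighbourhood of $O$. Consequently,
\begin{equation}\label{perp}
Mg\perp\HH(O)\qquad\text{whenever }g\in\D\text{ and }\supp g\cap\overline O=\emptyset.
\end{equation}

\emph{Step 3.} Choose real $\theta,\chi\in\D$ with $\sum_{j\in\mathbb Z^d}\theta(\cdot-j)=1$ and $\chi=1$ near $\supp\theta$. For real $f,g\in\D$, put $g_j:=g\,\theta(\cdot/\varepsilon-j)$ and $f_j:=f\chi(\cdot/\varepsilon-j)$. By \eqref{perp}, $Mg_j\perp e^{iY(f-f_j)}$. Only $\mathcal O(\varepsilon^{-d})$ of the functions $g_j$ are non-zero, so \eqref{HLS} gives
\[
|\ip{Mg}{e^{iY(f)}}|\le\sum_j\|Mg_j\|\,\|Y(f_j)\|\le C\varepsilon^{-d}\varepsilon^{d-\Delta}\varepsilon^{d-\Delta'}.
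\]
This tends to zero with $\varepsilon$ because $\Delta+\Delta'<d$. The variables $e^{iY(f)}$ span a dense subspace of $\HH$, and so $M=0$.
\end{proof}

\section{Conformal noises with drift}

Throughout this section, $Z$ is a conformal noise, $\Gamma$ is an independent Gaussian noise of the same dimension, and $Y:=Z+\Gamma$.

\subsection{Extracting the Gaussian component}

We need one deterministic lemma.

\begin{Lemma}\label{lem:scalar}
Let $A$ be a bounded symmetric operator on $\h$ such that $\ip{Ag}{K^{-1}u}=0$ whenever $g,u\in\D$ have disjoint supports. Then $A$ is a multiple of the identity.
\end{Lemma}

\begin{proof}
Extend $\Lambda(g,u):=\ip{Ag}{K^{-1}u}$ bilinearly to complex test functions, and let $\epsilon_\xi(x):=e^{i\xi\cdot x}$. The Schwartz kernel of $\Lambda$ is supported on the diagonal, so $\Lambda(g\epsilon_\xi,u\epsilon_{-\xi})$ is a polynomial in $\xi$. It is bounded, because
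\[
\|g\epsilon_\xi\|_{\dot H^{-s}}=\mathcal O(|\xi|^{-s}),\qquad\|u\epsilon_{-\xi}\|_{\dot H^s}=\mathcal O(|\xi|^s),\qquad|\xi|\to\infty.
\]
Hence it is constant, and $\Lambda(g\epsilon_\xi,u)=\Lambda(g,u\epsilon_\xi)$ for all $g,u$. By Fourier inversion, $\Lambda(g\psi,u)=\Lambda(g,\psi u)$ for $\psi\in\D$. Thus $\Lambda(g,u)=a(gu)$ for a distribution $a$, which means that $Ag=ag$. The symmetry of $A$ now reads $a(gKf)=a(fKg)$. Off the diagonal, this says that $(a\otimes1-1\otimes a)|x-y|^{-2\Delta}=0$, and so $a$ is constant.
\end{proof}

\begin{Theorem}\label{thm:dec}
There are a conformal noise $R$, a random variable $\sigma\ge0$, and a Gaussian noise $B$ independent of $(R,\sigma)$ such that
\[
Z=R+\sigma B
\]
and the following holds.
\begin{enumerate}
\item[(i)] $R$ and $\sigma$ are $\F^Z$-measurable, and the law of $(Z\circ\pi(h),R\circ\pi(h),\sigma)$ does not depend on $h\in G$. In particular, $\sigma$ is constant if $Z$ is ergodic.
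\item[(ii)] For every open $O\ne\emptyset$ and $g\in\h(O)$, the variables $R(g)$ and $\sigma$ are $\F^Y(O)$-measurable.
\item[(iii)] For such $O$ and $g$, there are measurable functions $\rho_g,\varsigma$ on $\D'(O)$ such that, almost surely,
\[
\rho_g(Z|_O+u)=R(g)\quad\text{and}\quad\varsigma(Z|_O+u)=\sigma\qquad\text{simultaneously for all }u\in\CM(O).
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Put $M(g):=\E[\Gamma(g)\mid\F^Y]$. As in Tweedie's formula, this is the score of the law of $Y$. For $k\in\h$, let $d\P_k:=\exp(\Gamma(k)-\|k\|^2/2)\,d\P$. By the Cameron--Martin theorem, $(Y-Kk,\Gamma-Kk)$ has under $\P_k$ the law that $(Y,\Gamma)$ has under $\P$. So the shift $\tau_kF(Y):=F(Y-Kk)$ is well defined on $\F^Y$-measurable random variables, and
\begin{equation}\label{shift}
\E_k[F(\Gamma-Kk)\mid\F^Y]=\tau_k\E[F(\Gamma)\mid\F^Y]
\end{equation}
whenever $F(\Gamma)$ is integrable.

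\emph{Step 1: the conditional covariance is a scalar.} Let $\Sigma(f,g):=\operatorname{Cov}(\Gamma(f),\Gamma(g)\mid\F^Y)$. This is a bounded symmetric bilinear map into $L^2(\Omega)$. Let $g,u\in\D$ have disjoint supports and let $k:=K^{-1}u$, so that $\ip kg=0$. By Theorem \ref{thm:loc}, $M(g)$ depends only on the restriction of $Y$ to the complement of $\supp u$. Hence $\tau_{tk}M(g)=M(g)$ for $t\in\R$. By \eqref{shift} and Bayes' formula,
\[
\E\big[(\Gamma(g)-M(g))e^{t\Gamma(k)}\mid\F^Y\big]=0.
\]
Differentiation in $L^1(\Omega)$ at $t=0$ gives $\Sigma(g,k)=0$. Applying Lemma \ref{lem:scalar} to the forms $\E[\mathbf 1_E\Sigma(\cdot,\cdot)]$ with $E\in\F^Y$, we obtain
\[
\Sigma(f,g)=c\,\ip fg\quad\text{a.s.},
\]
where $c:=\Sigma(e,e)$ for a unit vector $e\in\h$. We have $U(h)c=\Sigma(\pi(h)e,\pi(h)e)=c$. By \eqref{invloc}, $c$ is $\F^Y(O)$-measurable for every open $O\ne\emptyset$. In particular, $\tau_kc=c$ for $k\in K^{-1}\D$.

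\emph{Step 2: the conditional law is Gaussian.} Let $k\in K^{-1}\D$, and compute $\psi(t):=\log\E[e^{t\Gamma(k)}\mid\F^Y]$ from a regular conditional law. Almost surely, $\psi$ is finite and smooth. By \eqref{shift} and Step 1,
\[
\psi''(t)=\operatorname{Var}_{\P_{tk}}(\Gamma(k)\mid\F^Y)=\tau_{tk}\Sigma(k,k)=c\|k\|^2
\]
for all rational $t$, and so for all $t$. Hence
\begin{equation}\label{post}
\E[e^{\Gamma(k)}\mid\F^Y]=\exp\big(M(k)+c\|k\|^2/2\big).
\end{equation}
Both sides are continuous in probability with respect to $k$, and $K^{-1}\D$ is dense. So \eqref{post} holds for all $k\in\h$. Put $\kappa:=1-c$. Using \eqref{post} in \eqref{shift} with $F(\Gamma)=e^{\pm\Gamma(g)}$, we find that
\begin{equation}\label{equiv}
\tau_kc=c,\qquad\tau_kM(g)=M(g)-\kappa\ip kg,\qquad k,g\in\h.
\end{equation}

\emph{Step 3: the score is Gaussian.} Let $\I$ be the $\sigma$-algebra of events in $\F^Y$ whose indicators are fixed by every $\tau_k$. Then $\kappa$ is $\I$-measurable and $\P_k=\P$ on $\I$. By \eqref{post}, the density of $\P_k$ on $\F^Y$ is $\exp(M(k)-\kappa\|k\|^2/2)$. Therefore
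\[
\E[e^{M(k)}\mid\I]=\exp(\kappa\|k\|^2/2),\qquad k\in\h.
\]
Thus $\kappa\ge0$ and, given $\I$, the process $M$ is centered Gaussian with covariance $\kappa\ip\cdot\cdot$. On the event $\{\kappa=0\}$, all the densities equal one. The finite measure $\P(\kappa=0,\,Y(e)\in\cdot)$ on $\R$ is then translation invariant, and so it vanishes. Hence $\kappa>0$ almost surely.

\emph{Step 4: the decomposition.} Define
\[
R:=Y-M/\kappa,\qquad\sigma^2:=c/\kappa.
\]
These are $\I$-measurable by \eqref{equiv}, and they satisfy (ii) by Theorem \ref{thm:loc} and Step 1. By Steps 2 and 3, given $\I$, the processes $M$ and $\Gamma-M$ are independent and centered Gaussian, with covariances $\kappa\ip\cdot\cdot$ and $c\ip\cdot\cdot$. Now
\[
Z-R=\sigma^2M-(\Gamma-M),\qquad\Gamma=M+(\Gamma-M),
\]
and we have $\sigma^4\kappa+c=\sigma^2$ and $\sigma^2\kappa-c=0$. So, given $\I$, the processes $Z-R$ and $\Gamma$ are independent and centered Gaussian, with covariances $\sigma^2\ip\cdot\cdot$ and $\ip\cdot\cdot$. Set $B:=(Z-R)/\sigma$ on $\{\sigma>0\}$ and $B:=\Gamma$ on $\{\sigma=0\}$. This is a Gaussian noise independent of $\I$, and $Z=R+\sigma B$. Also $R(g)=\E[Z(g)\mid\I]$, so $R$ is bounded from $\h$ to $L^2(\Omega)$.

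The same description shows that $\Gamma$ is independent of $(Z,R,\sigma)$. As $R$ and $\sigma$ are functions of $(Z,\Gamma)$, they are functions of $Z$ alone. The invariance in (i) holds because $M$ is an intertwiner and $c$ is $U$-invariant.

To prove (iii), write $R(g)=r_g(Y|_O)$ by (ii), and define
\[
\rho_g(z):=\tan\E\arctan r_g(z+\Gamma|_O),\qquad z\in\D'(O).
\]
By (i) and Fubini's theorem, for almost every realization $z$ of $Z$, the variable $r_g(z|_O+\Gamma|_O)$ is almost surely equal to the value of $R(g)$ at $z$. For such $z$ and any $u\in\CM(O)$, the same is true of $r_g(z|_O+u+\Gamma|_O)$, since $u+\Gamma|_O$ and $\Gamma|_O$ have equivalent laws. The function $\varsigma$ is constructed in the same way.
\end{proof}

\subsection{Singularity of measures}

Fix an open set $O\ne\emptyset$, and let $\mu_u$ be the law of $Z|_O+u$ for $u\in\D'(O)$.

\begin{Theorem}\label{thm:CM}
If $u\notin\CM(O)$, then $\mu_u\perp\mu_0$. If $u\in\CM(O)\setminus\{0\}$, then $\mu_u$ and $\mu_0$ both give mass $\P(\sigma=0)$ to the set $\{\varsigma=0\}$, and they are mutually singular on it. On its complement they are equivalent, with
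\[
\frac{d\mu_u}{d\mu_0}(Z|_O)=\exp\Big(\frac{Z(k_u)-R(k_u)}{\sigma^2}-\frac{\|k_u\|^2}{2\sigma^2}\Big).
\]
\end{Theorem}

\begin{proof}
If $u\notin\CM(O)$, there are $g_n\in\D(O)$ with $\|g_n\|\le2^{-n}$ and $u(g_n)=1$. Then $z(g_n)\to0$ for $\mu_0$-almost all $z$, whereas $z(g_n)\to1$ for $\mu_u$-almost all $z$.

Let $u\in\CM(O)$, and choose $g\in\D(O)$ with $u(g)\ne0$. By Theorem \ref{thm:dec}(iii), the set $\{\varsigma=0\}$ corresponds to the event $\{\sigma=0\}$ under both laws. On this set, $z(g)-\rho_g(z)$ equals $0$ for $\mu_0$-almost all $z$ and $u(g)$ for $\mu_u$-almost all $z$. On $\{\sigma>0\}$, condition on $(R,\sigma)$ and apply the Cameron--Martin theorem to $B$. This gives the stated density, which is a function of $Z|_O$ by Theorem \ref{thm:dec}(iii).
\end{proof}

We call $Z$ \emph{rigid} if $\sigma=0$ almost surely.

\begin{Corollary}\label{cor}
The following conditions are equivalent.
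\begin{enumerate}
\item[(a)] $Z$ is rigid.
\item[(b)] $\mu_u\perp\mu_0$ for one $u\in\CM(O)$.
\item[(c)] $\mu_u\perp\mu_0$ for every non-zero $u\in\D'(O)$.
\item[(d)] $Z|_O$ is a measurable function of $(Z+\Gamma)|_O$.
\end{enumerate}
If $Z$ is ergodic, these conditions fail if and only if $Z$ has the law of $Z'+a\Gamma$ with a constant $a>0$ and $Z'$ independent of $\Gamma$. In that case, $\mu_u$ is equivalent to $\mu_0$ exactly for $u\in\CM(O)$.
\end{Corollary}

\begin{proof}
Theorem \ref{thm:CM} shows that (a), (b), and (c) are equivalent. Condition (a) implies (d) by Theorem \ref{thm:dec}(ii). Under (d), $\Gamma|_O$ is $\F^Y$-measurable, so $c=0$ and $\sigma=0$. For the last part, a summand $a\Gamma$ excludes (b) by the Cameron--Martin theorem. Conversely, if an ergodic noise is not rigid, then $\sigma$ is a positive constant, and Theorems \ref{thm:dec} and \ref{thm:CM} apply.
\end{proof}

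\begin{Remark}\label{rem:tail}
\textbf{(High frequencies determine low frequencies)} Let $O$ be a cube and $(\phi_n)$ the real trigonometric basis of $L^2(O)$. By \eqref{HLS}, $L^2(O)\subset\h(O)$. Theorem \ref{thm:dec}(iii) allows the random shift $u=-\sum_{n\le N}Z(\phi_n)\phi_n$, and $Z|_O+u$ is a function of $(Z(\phi_n))_{n>N}$. So $R|_O$ and $\sigma$ are measurable with respect to the tail $\sigma$-algebra of the Fourier coefficients. For a rigid noise, this tail determines all of $Z|_O$. At the other extreme, if the tail is trivial, then $\sigma$ is constant and $R$ is deterministic, first on $O$ and then everywhere by translation invariance. So a conformal noise with a trivial tail is Gaussian.
\end{Remark}

\subsection{Estimating drift}

Let $d=1$ and $H=1-\Delta$, and consider the equation
\begin{equation}\label{sde}
X_t=x_0+\lambda\int_0^tb(X_r)\,dr+Z_t,\qquad t\in[0,1].
\end{equation}
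Here $\lambda\in\R$ is unknown, while $b$ and the law of $Z$ are known. For a path $x$ and $N=2^n$, put $x^{(N)}:=(x_{i/N}-x_0)_{i=1}^N$. Fix $t\in(0,1]$, and define functions $\varphi_N^t$ and $\Psi_N^t$ on $\R^N$ by
\[
\varphi_N^t(Y^{(N)}):=\E[Z_t\mid Y^{(N)}],\qquad\Psi_N^t(x):=\tan\E\arctan\varphi_N^t(x+\Gamma^{(N)}).
\]
In words, we add an independent FBM to the data, filter it out, and average over it. This leads to the estimator
\[
\hat\lambda_N:=\frac{X_{\lfloor Nt\rfloor/N}-x_0-\Psi_N^t(X^{(N)})}{N^{-1}\sum_{i=1}^{\lfloor Nt\rfloor}b(X_{i/N})}.
\]

\begin{Theorem}\label{thm:est}
Let $b$ be locally H\"older continuous of order $\gamma\in(1-\frac1{2H},1]$, and let $X$ be any continuous solution to \eqref{sde}. If $Z$ is rigid, then $\hat\lambda_N\to\lambda$ almost surely on the event $\{\int_0^tb(X_r)\,dr\ne0\}$. If also $b(x_0)\ne0$, solutions with different values of $\lambda$ have mutually singular laws on $C([0,1])$. If $Z$ is not rigid, then already for $b\equiv1$ no consistent estimator of $\lambda$ exists.
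\end{Theorem}

\begin{proof}
Let $Z$ be rigid. By Corollary \ref{cor}(d) and martingale convergence, $\varphi_N^t(Y^{(N)})\to Z_t$ almost surely. So for almost every path $z$ of $Z$, we have $\varphi_N^t((z+\Gamma)^{(N)})\to z_t$ almost surely. By the Cameron--Martin theorem, the limit is unchanged if $\int_0^\cdot u$ is added to $\Gamma$, for any $u\in W^{H-1/2,2}(0,1)$. By bounded convergence, almost surely,
\begin{equation}\label{rec}
\Psi_N^t\Big(\big(Z+\textstyle\int_0^\cdot u\big)^{(N)}\Big)\to Z_t\qquad\text{for all }u\in W^{H-1/2,2}(0,1).
\end{equation}
There is a finite random $C$ such that $|b(X_r)-b(X_{r'})|\le C(|r-r'|^\gamma+|Z_r-Z_{r'}|^\gamma)$. Moreover, $\E|Z_r-Z_{r'}|^{2\gamma}\le C'|r-r'|^{2\gamma H}$ and $2\gamma H-2H>-1$. Hence
\[
\int_0^1\!\!\int_0^1\frac{|b(X_r)-b(X_{r'})|^2}{|r-r'|^{2H}}\,dr\,dr'<\infty\quad\text{a.s.},
\]
and \eqref{rec} applies to $u=\lambda b(X)$. This proves consistency. It also shows that the law of $X$ is carried by the paths $x$ that start at $x_0$ and satisfy
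\[
x_t-x_0-\lim_N\Psi_N^t(x^{(N)})=\lambda\int_0^tb(x_r)\,dr\quad\text{for all rational }t\in(0,1].
\]
If $b(x_0)\ne0$, these sets are disjoint for different $\lambda$. Finally, a consistent estimator for $b\equiv1$ would imply condition (b) of Corollary \ref{cor} with $O=(0,1)$ and $u=1$.
\end{proof}

\section{Examples}

To prove singularity, it now suffices to exclude a Gaussian component. No statistic has to be constructed.

\subsection{Hermite processes and Wick powers}

Let $\xi$ be the Gaussian noise of dimension $\Delta_0$, with the associated objects $\h_0$, $K_0$, $\pi_0$, and $U$. Let $I_n$ denote its multiple Wiener--It\^o integrals. Let $q\ge2$ and $\Delta:=q\Delta_0<d/2$. The Wick power $Z(g)=\int g\,{:}\xi^q{:}\,dx$ of \cite{Dob} is the element of the $q$-th Wiener chaos determined by
\[
\E[Z(g)I_q(k^{\otimes q})]=q!\int g\,(K_0k)^q\,dx,\qquad k\in\h_0.
\]
It satisfies $\E Z(g)^2=q!\|g\|_\h^2$. Since $(K_0\pi_0(h)k)(hx)=|h'(x)|^{-\Delta_0}(K_0k)(x)$, we have $U(h)Z=Z\pi(h)$, and so $Z$ is a conformal noise. For $d=1$, the process $Z_t$ is a multiple of the Hermite process of order $q$ with $H=1-q\Delta_0$. The choice $d=3$, $\Delta_0=1/2$, $q=2$ gives the Wick square of the Gaussian free field.

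\begin{Theorem}
All these Wick powers are rigid. In particular, Corollary \ref{cor}(c) and the strong consistency in Theorem \ref{thm:est} hold for Hermite processes of every order $q\ge2$ and every $H\in(1/2,1)$.
\end{Theorem}

\begin{proof}
The noise $\xi$ is mixing under translations, so $\sigma$ is constant. Suppose that $\sigma>0$. By Theorem \ref{thm:dec}(i), $B=(Z-R)/\sigma$ is an intertwiner from $\h$ into $L^2(\F^\xi)$. So is its projection $B_n$ onto the $n$-th chaos. By (R1), $\E B_n(f)B_n(g)=c_n\ip fg$ for some $c_n\ge0$.

Let $O$ be the unit ball and let $g\in\D(O)$ satisfy $\int g=1$. By Theorem \ref{thm:loc}, $B_n(g)$ is $\F^\xi(O)$-measurable, so its kernel lies in $\h_0(O)^{\otimes n}$. As $|z|\to\infty$, the function $|x-y-z|^{-2\Delta_0}$ and each of its derivatives are $\mathcal O(|z|^{-2\Delta_0})$, uniformly for bounded $x,y$. After inserting smooth cutoffs, we see that
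\[
|\ip k{k'}_{\h_0}|\le C|z|^{-2\Delta_0}\|k\|\|k'\|,\qquad k\in\h_0(O),\ k'\in\h_0(O+z).
\]
Taking tensor powers gives
\[
c_n\ip g{\pi(n_z)g}=\E B_n(g)B_n(\pi(n_z)g)=\mathcal O(|z|^{-2n\Delta_0}).
\]
But $\ip g{\pi(n_z)g}\sim|z|^{-2q\Delta_0}$, and so $c_n=0$ for $n>q$.

A finite chaos expansion $F$ of exact degree $n\ge1$ satisfies $\P(|F|>x)\ge\exp(-Cx^{2/n})$ for large $x$; see \cite[Theorem 6.12]{Jan}. Since $B(g)$ is Gaussian, it has degree one, and $\E B(g)Z(g)=0$. On the other hand, $B$ is independent of $R$, so $\E B(g)Z(g)=\sigma\|g\|^2>0$. This is a contradiction.
\end{proof}

\subsection{Noises with a light tail}

The next criterion involves only a single one-dimensional marginal.

\begin{Lemma}\label{lem:tail}
A conformal noise $Z$ is rigid if $\liminf_{x\to\infty}x^{-2}\log\P(Z(g)>x)=-\infty$ for some non-zero $g\in\h$.
\end{Lemma}

\begin{proof}
If $Z$ is not rigid, there is $a>0$ for which $E:=\{\sigma>a,\,R(g)>-1/a\}$ has positive probability. Then $\P(Z(g)>x)\ge\P(E)\,\P(aB(g)>x+1/a)$ for $x>0$, which is a Gaussian lower bound.
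\end{proof}

Let $\Phi$ be the scaling limit of the magnetization of the critical Ising model on $\mathbb Z^2$, constructed in \cite[Theorem 1.2]{CGN1}. By \cite[Remark 1.4]{CHI}, the rescaled $n$-point spin correlations converge to
\[
C^n\Big(2^{-n/2}\sum_{\substack{\mu\in\{\pm1\}^n\\ \mu_1+\dots+\mu_n=0}}\ \prod_{j<k}|x_j-x_k|^{\mu_j\mu_k/2}\Big)^{1/2}.
\]
By Newman's Gaussian inequality \cite{New}, they are dominated by the Wick sums of a multiple of $|x-y|^{-1/4}$. So the moments of $\Phi(g)$ are integrals of these functions, and they determine its law. Under $h\in G$, the displayed expression is multiplied by $\prod_j|h'(x_j)|^{-1/8}$. Thus $\Phi$ is a conformal noise with $d=2$ and $\Delta=1/8$. By \cite[Theorem 1.2]{CGN2}, $\log\P(\Phi(\mathbf 1_A)>x)\sim-c_Ax^{16}$ with $c_A>0$ for every smooth bounded domain $A$. Lemma \ref{lem:tail}, Corollary \ref{cor}, and Remark \ref{rem:tail} now give the following result.

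\begin{Theorem}
The critical planar Ising magnetization field $\Phi$ is rigid. On every non-empty open set, its law is singular to each of its non-trivial translates, and $\Phi$ is a measurable function of its sum with an independent Gaussian field of covariance $|x-y|^{-1/4}$. On a square, the Fourier coefficients of $\Phi$ above any given frequency determine all the others, including the total magnetization.
\end{Theorem}

\subsection{Self-similarity is not enough}

Fix $H\in(1/2,1)$. We use a sum of pulses in the spirit of \cite{CM}. Let $(x_i,r_i)$ be a Poisson process on $\R\times(0,\infty)$ with intensity $r^{-2}dx\,dr$, and let $\gamma_i$ be independent standard normal marks. Put
\[
Z_t:=\sum_i\gamma_i\,w_t(x_i,r_i),\qquad w_t(x,r):=r^H\Big[\Big(1-\frac{|t-x|}r\Big)_+-\Big(1-\frac{|x|}r\Big)_+\Big].
\]
We have $\E Z_1^2\le C\int_0^\infty r^{2H-2}\min(r,1/r)\,dr<\infty$. The intensity is invariant under translations and dilations. So $Z$ is $H$-self-similar, and its increments are stationary and ergodic. By dominated convergence,
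\[
-\log\E e^{i\theta Z_1}=\iint\big(1-e^{-\theta^2w_1(x,r)^2/2}\big)r^{-2}\,dx\,dr=o(\theta^2),\qquad\theta\to\infty,
\]
and so $Z$ has no independent FBM as a summand.

However, the region $\{1<x<r\}$ has infinite intensity. Let $(x_j,r_j)$ be the point in it with the smallest $r_j$. On $[0,1]$, its pulse equals $\gamma_jr_j^{H-1}t$. By conditioning on everything except $\gamma_j$, we see that $\{Z_t+\lambda t\}_{t\in[0,1]}$ has a law equivalent to that of $\{Z_t\}_{t\in[0,1]}$ for every $\lambda$. Hence the dichotomy of Corollary \ref{cor} fails without invariance under inversion.

\end{document}
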